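\documentclass[prl,onecolumn,amsmath,amssymb,10pt]{revtex4-1}
\usepackage{amsthm}
\usepackage{hyperref}
\newtheorem*{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\Det}{Det}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title{An elementary proof of the transition in the hole probability of free fermions in $d$ dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $P(R,T)$ be the probability that a ball of radius $R$ is empty in the grand canonical ideal Fermi gas in dimension $d$, at temperature $T$ and Fermi momentum $k_F$. From a Coulomb gas approximation, Del Vecchio Del Vecchio, Le Doussal and Schehr predicted that $\log P\simeq-z^{d+1}\Phi_d(u)$ for large $z=k_FR$ at fixed $u=2RT/k_F$, and that $\Phi_d$ has a transition of order $\frac32(d+1)$ at $u=2/\pi$. We prove this for every fixed $d\ge1$, with an error $O(z^d\log z)$ which is uniform for bounded $u$. The proof writes $P$ exactly as a product, each factor of which is given by a minimization over one entire function of one variable. Jensen's inequality bounds the minimum from below, and an explicit trial function bounds it from above. All dimensions, both phases and the critical point are treated together, and $\Phi_d$ comes out as a single elementary integral.
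\end{abstract}

\maketitle

The Pauli principle makes an ideal Fermi gas much more rigid than a classical one. This rigidity is visible in the hole probability $P(R,T)$, the probability of finding no particle in a ball of radius $R$. At a fixed temperature $T>0$, a theorem of Widom \cite{Widom} shows that $-\log P$ grows like the volume $R^d$, as it does for independent particles. In the ground state the faster growth $R^{d+1}$ was proposed in \cite{Torquato}, and the amplitude was computed in \cite{Gouraud}:
\begin{equation}\label{T0}
-\log P(R,0)\simeq\kappa_d\,(k_FR)^{d+1},\qquad \kappa_d=\frac{2}{(d+1)\,(d+1)!}\;.
\end{equation}
Here $k_F$ is the Fermi momentum, and our units are $m=\hbar=k_B=1$. For small holes in $d=2$, the dependence on temperature has been measured with a quantum gas microscope \cite{Dixmerias}.

The passage between the two growth laws was studied by Del Vecchio Del Vecchio, Le Doussal and Schehr \cite{DLS}. They found that it takes place at $T\sim k_F/R$ and that it contains a phase transition. Their derivation splits the gas into angular sectors, each described by a Bessel kernel whose order is comparable to $k_FR$. The Fredholm determinant of each sector is then approximated by means of the minimal energy of an infinite Coulomb gas, following Dyson \cite{Dyson}. This approximation is tested in \cite{DLS}, but not proved.

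In $d=1$ the transition had been established by Xu \cite{Xu} through a Riemann--Hilbert analysis, with separate constructions for the two phases and for the critical window. That analysis also gives finer information than we seek here, including a Tracy--Widom law in the window. Finite temperature Bessel determinants were studied in \cite{BE,Ruzza}, and Huang, Xu and Zhao \cite{HXZ} recently obtained the transition for their logarithmic derivative, at fixed order of the Bessel functions. We know of no earlier proof of the prediction of \cite{DLS} in $d\ge2$.

In this Letter we give a short proof for all $d$, which needs neither Bessel functions, nor a Coulomb gas, nor a Riemann--Hilbert problem. The result is expressed in the variables
\begin{equation}\label{variables}
z=k_FR,\qquad u=\frac{2RT}{k_F},\qquad u_c=\frac2\pi,
\end{equation}
and we write $x_+=\max(x,0)$.

\begin{theorem}
Fix an integer $d\ge1$ and a number $u_0\ge1$. For the grand canonical free Fermi gas, as $z\to\infty$ and uniformly for $0\le u\le u_0$,
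\begin{equation}\label{main}
\log P(R,T)=-z^{d+1}\,\Phi_d(u)+O(z^d\log z),
\end{equation}
where $\Phi_d(0)=\kappa_d$ and, for $u>0$,
\begin{equation}\label{Phi}
\Phi_d(u)=\frac{2}{(d+1)!}\int_0^1 s^d\left[1-\Big(1-\frac{u_c}{u}\sqrt{1-s^2}\Big)_+^{d+1}\right]ds\;.
\end{equation}
For $u\ge u_c$, $\Phi_d$ equals a polynomial $\Phi_{d,+}$ of degree $d+1$ in $1/u$. For $u<u_c$ it equals an analytic function $\Phi_{d,-}$, which for odd $d$ is an even polynomial of degree $d+1$ in $u$. As $u\uparrow u_c$,
\begin{equation}\label{transition}
\Phi_{d,-}(u)-\Phi_{d,+}(u)\sim\frac{(-1)^{d+1}\,\Gamma(\frac{d+1}2)}{2^{d+1}\,\Gamma(\frac{3d+5}2)}\,\big[\pi(u_c-u)\big]^{\frac32(d+1)}\;.
\end{equation}
\end{theorem}

The transition can be read off from \eqref{Phi}: the positive part has an effect only when $u<u_c$. The two branches and \eqref{transition} are computed in the End Matter. In Sec.~\ref{sec:comparison} of the Supplementary Material we check that \eqref{Phi} equals the scaling function given in parametric form in \cite{DLS}.

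\medskip

To prove \eqref{main} we start from the definition of the model. At chemical potential $\tilde\mu$ the positions form a determinantal point process, so that \cite{Johansson}
\begin{equation}\label{FD}
P(R,T)=\Det(I-\Pi_RK\Pi_R),\qquad
K({\bf x},{\bf y})=\int\frac{d^d{\bf k}}{(2\pi)^d}\,e^{i{\bf k}\cdot({\bf x}-{\bf y})}\sigma(|{\bf k}|),\qquad
\sigma(k)=\frac1{1+e^{(k^2/2-\tilde\mu)/T}},
\end{equation}
where $\Pi_R$ restricts to the ball. The Fermi momentum is defined through the density, by $k_F^d=d\int_0^\infty k^{d-1}\sigma(k)\,dk$. It suffices to treat $T>0$, with $\sqrt{2\tilde\mu}$ in place of $k_F$ in \eqref{variables} (Sec.~\ref{sec:mu}). We make this replacement and choose the unit of length so that $2\tilde\mu=1$. The ball then has radius $z$, and the probability that a state of momentum $k$ is unoccupied is
\begin{equation}\label{w}
w(k)=1-\sigma(k)=\frac1{1+e^{\alpha(1-k^2)}},\qquad \alpha=\frac{\tilde\mu}{T}=\frac zu\;.
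\end{equation}
Unless stated otherwise, constants $C$ and those implied by $O(\cdot)$ depend only on $d$ and $u_0$.

The first step is an exact factorization. An entire function $F$ has \emph{type at most $z$} if $|F(k)|\le C_\epsilon e^{(z+\epsilon)|k|}$ for every $\epsilon>0$. For $p\ge0$ and a weight $W$, define
\begin{equation}\label{M}
M_p[W]=\inf\left\{\int_0^\infty|F(k)|^2\,k^{2p}\,W(k)\,dk\;:\;F\text{ even, entire, of type at most }z,\ F(0)=1\right\}.
\end{equation}

\begin{proposition}\label{prop:product}
Let $z\ge1$ and $0<u\le u_0$. For every integer $n_*\ge15u_0z$,
\begin{equation}\label{product}
P(R,T)=D_{n_*}\prod_{n=0}^{n_*-1}m_n^{\binom{n+d-1}{d-1}},\qquad m_n=\frac{M_p[w]}{M_p[1]},\qquad p=n+\frac{d-1}2,
\end{equation}
where $0\le1-D_{n_*}\le Cz^de^{z-n_*}$. In particular $P(R,T)$ equals the infinite product.
\end{proposition}

This is proved in Sec.~\ref{sec:product}, by sorting the wave functions supported in the ball according to the order $n$ to which their Fourier transform vanishes at ${\bf k}=0$. It is modeled on Szeg\H o's expression of a ratio of consecutive Toeplitz determinants as a minimum over polynomials \cite{GS}. The reduction of a radial extremal problem to one variable with a power weight is also a known device \cite{HV,Carneiro}.

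The second step is to estimate \eqref{M}. An estimate up to a power of $z$ is enough, so we may simplify the weight using
\begin{equation}\label{sandwich}
\tfrac12\,W_\gamma\le w\le W_\gamma,\qquad W_\gamma(k)=e^{-\frac{\pi\gamma}2(1-k^2)_+},\qquad \gamma=\frac{2\alpha}\pi=cz,\qquad c=\frac{u_c}u\;.
\end{equation}
The denominator of $m_n$ corresponds to $W_0=1$. For any $\gamma\ge0$ we set
\begin{equation}\label{L}
X(s)=\frac ps+\gamma\sqrt{(1-s^2)_+}\,,\qquad
L_\gamma(b)=p\log(2b)-zb-\gamma\int_b^\infty\sqrt{(1-s^2)_+}\,ds,
\end{equation}
so that $L_\gamma'=X-z$. For $p>0$ the function $X$ decreases strictly from $\infty$ to $0$.

\begin{proposition}\label{prop:bounds}
Let $z\ge4$ and $\gamma\ge0$. With an absolute constant $C$,
\begin{align}
M_p[W_\gamma]&\ge\pi b\,e^{2L_\gamma(b)}&&\text{for all }p\ge0\text{ and }b>0,\label{lower}\\
M_p[W_\gamma]&\le Cz^4e^{6b}\,e^{2L_\gamma(b)}&&\text{if }p>0\text{ and }X(b)=z-3.\label{upper}
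\end{align}
\end{proposition}

This is proved in Sec.~\ref{sec:bounds}. We now deduce \eqref{main} from the two propositions.

Take $n_*=\lceil15u_0z\rceil$, so that $D_{n_*}\to1$, and consider an index $n<n_*$ with $p>0$. Then $\frac12\le p\le Cz$. The maximum of $L_\gamma$ is reached where $X(b)=z$, hence at a point $b\ge p/z\ge1/(2z)$, and we use \eqref{lower} there. The point in \eqref{upper} satisfies $b\le\max(1,p/(z-3))\le C$. Therefore
\begin{equation}\label{logM}
\log M_p[W_\gamma]=2\max L_\gamma+O(\log z),\qquad\text{uniformly in }\gamma\ge0.
\end{equation}
Put $\lambda=p/z$ and $\gamma=cz$. The maximum of $L_0$ is at $\lambda$, and that of $L_\gamma$ is at the root $b\ge\lambda$ of
\begin{equation}\label{edge}
1-\frac\lambda b=c\sqrt{(1-b^2)_+}\;.
\end{equation}
Since $1-\lambda/s<c\sqrt{(1-s^2)_+}$ exactly when $s<b$, we find
\begin{equation}\label{psi}
\frac{\max L_0-\max L_\gamma}z=\int_\lambda^b\Big(1-\frac\lambda s\Big)ds+c\int_b^\infty\sqrt{(1-s^2)_+}\,ds
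=\int_0^1\min\Big\{\Big(1-\frac\lambda s\Big)_+,\,c\sqrt{1-s^2}\Big\}\,ds=:\psi(\lambda).
\end{equation}
Together with \eqref{sandwich} and \eqref{logM}, this gives
\begin{equation}\label{mn}
\log m_n=-2z\,\psi(p/z)+O(\log z).
\end{equation}
The value $p=0$ occurs only for $d=1$ and $n=0$. In that case \eqref{lower} with $b=1$ gives $M_0[w]\ge\frac\pi2e^{-2z}$, and the choice $F(k)=\sin k/k$ gives $M_0[1]\le\frac\pi2$. So $e^{-2z}\le m_0\le1$, and this one factor is absorbed in the error of \eqref{main}.

It remains to sum over $n$. The exponents in \eqref{product} are $p^{d-1}/(d-1)!+O(z^{d-2})$, and their sum is $O(z^d)$. For every $c$, the function $\psi$ is nonincreasing, takes values in $[0,1]$, and vanishes for $\lambda\ge1$. Hence $\lambda^{d-1}\psi(\lambda)$ has total variation at most $2$, and its Riemann sums of step $1/z$ have error $O(1/z)$. We obtain
\begin{equation}\label{sum}
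\log P(R,T)=-\frac{2z^{d+1}}{(d-1)!}\int_0^1\lambda^{d-1}\psi(\lambda)\,d\lambda+O(z^d\log z).
\end{equation}
We insert \eqref{psi} and integrate over $\lambda$ first, using
\begin{equation}\label{min}
\min\Big\{\Big(1-\frac\lambda s\Big)_+,\,c\sqrt{1-s^2}\Big\}=\Big(1-\frac\lambda s\Big)_+-\Big(1-c\sqrt{1-s^2}-\frac\lambda s\Big)_+,
\qquad
\int_0^\infty\lambda^{d-1}\Big(a-\frac\lambda s\Big)_+d\lambda=\frac{s^d\,a_+^{d+1}}{d(d+1)}\;.
\end{equation}
The result is \eqref{main}, with $\Phi_d$ given by \eqref{Phi}.

\medskip

In summary, the low temperature law of \cite{DLS} follows from an exact product formula and two inequalities for a function of one variable. The momentum gap which drives the transition in \cite{DLS} has a counterpart here. The lower bound uses only momenta $k>b$, the trial function has essentially all its zeros there, and as $\lambda\to0$ the root of \eqref{edge} tends to $\sqrt{(1-u^2/u_c^2)_+}$. The estimate \eqref{main} holds through the critical point, but its error is too large to decide the form conjectured in \cite{DLS} for the window $|u-u_c|\sim z^{-2/3}$ in $d\ge2$. That would require finer asymptotics of the factors $m_n$.

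\bigskip
\begin{center}{\bf End Matter}\end{center}

\subsection*{The two branches of the scaling function $\Phi_d(u)$}

For all $u>0$, define $\Phi_{d,+}(u)$ by \eqref{Phi} with the positive part removed. It equals $\Phi_d(u)$ when $u\ge u_c$. The binomial theorem gives, in terms of Euler's beta function,
\begin{equation}\label{Phiplus}
\Phi_{d,+}(u)=\sum_{j=1}^{d+1}\frac{(-1)^{j-1}}{j!\,(d+1-j)!}\,B\Big(\frac{d+1}2,\frac j2+1\Big)\Big(\frac{2}{\pi u}\Big)^j .
\end{equation}
For $v=u/u_c<1$, the substitution $\sqrt{1-s^2}=vy$ in \eqref{Phi} gives
\begin{equation}\label{Phiminus}
\Phi_{d,-}(u)=\kappa_d-\frac{2v^2}{(d+1)!}\int_0^1y\,(1-y)^{d+1}\,(1-v^2y^2)^{\frac{d-1}2}\,dy\;.
\end{equation}
This is analytic for $|v|<1$ and equals $\kappa_d$ at $v=0$. For odd $d$ it is an even polynomial of degree $d+1$. In low dimensions the two formulas become
\begin{align*}
\Phi_{1,+}&=\frac4{3\pi u}-\frac1{\pi^2u^2},\qquad\qquad \Phi_{1,-}=\frac12-\frac{\pi^2u^2}{48},\\
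\Phi_{2,+}&=\frac1{8u}-\frac8{15\pi^2u^2}+\frac1{12\pi^2u^3},\\
\Phi_{2,-}&=\sqrt{1-v^2}\,\Big(\frac9{80v^2}+\frac7{180}-\frac{v^2}{180}\Big)-\frac2{15v^2}+\Big(\frac1{8v}+\frac1{48v^3}\Big)\arcsin v,\\
\Phi_{3,+}&=\frac4{45\pi u}-\frac1{6\pi^2u^2}+\frac{16}{105\pi^3u^3}-\frac1{18\pi^4u^4},\qquad\qquad
\Phi_{3,-}=\frac1{48}-\frac{\pi^2u^2}{1440}+\frac{\pi^4u^4}{53760}.
\end{align*}
These are Eqs.~(8)--(10) of \cite{DLS}.

\subsection*{Order of the transition}

Let $0<v<1$ and $s_0=\sqrt{1-v^2}$. The integrands defining the two branches differ only for $s<s_0$, so
\[
\Phi_{d,-}-\Phi_{d,+}=\frac2{(d+1)!}\int_0^{s_0}s^d\Big(1-\frac{\sqrt{1-s^2}}v\Big)^{d+1}ds,
\qquad
1-\frac{\sqrt{1-s^2}}v=-\frac{s_0^2-s^2}{v\,(v+\sqrt{1-s^2})}\;.
\]
As $u\uparrow u_c$, the last denominator tends to $2$ uniformly on $[0,s_0]$, and $s_0^2\sim\pi(u_c-u)$. Since
\[
\int_0^{s_0}s^d(s_0^2-s^2)^{d+1}ds=\tfrac12\,B\Big(\frac{d+1}2,d+2\Big)\,s_0^{3(d+1)},
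\]
we obtain \eqref{transition}.

\bigskip
\setcounter{secnumdepth}{2}
\begin{center}{\large Supplementary Material}\end{center}

Sections \ref{sec:mu}--\ref{sec:bounds} prove the statements used in the main text, and Sec.~\ref{sec:comparison} makes contact with \cite{DLS}. We rely on two textbook facts about entire functions.

\emph{The Paley--Wiener theorem} \cite[Theorem 19.3]{Rudin}. A function in $L^2(\mathbb R)$ is the Fourier transform of a function supported in $[-z,z]$ if and only if it extends to an entire function of type at most $z$. Such a function is in particular bounded on $\mathbb R$. The same equivalence holds in $\mathbb R^d$ for the ball $|{\bf x}|\le z$, with the Euclidean norm of $\mathbb C^d$ in the definition of type. Indeed, the one-dimensional theorem, applied on the lines parallel to any unit vector $\omega$, confines the support to the slab $|{\bf x}\cdot\omega|\le z$.

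\emph{The Poisson--Jensen inequality} \cite[Chapter 6]{Boas}. If $G$ is entire, of type at most $z$, and bounded on $\mathbb R$, then for $b>0$
\begin{equation}\label{PJ}
\log|G(ib)|\le zb+\frac1\pi\int_{\mathbb R}\frac{b\,\log|G(t)|}{t^2+b^2}\,dt\;.
\end{equation}

\section{From fixed density to fixed chemical potential}\label{sec:mu}

Let $T>0$ and $\alpha=\tilde\mu/T$. After an integration by parts, the definition of $k_F$ reads
\[
\Big(\frac{k_F^2}{2T}\Big)^{d/2}=\int_{\mathbb R}\frac{(\alpha+\xi)_+^{d/2}}{4\cosh^2(\xi/2)}\,d\xi\;.
\]
The right side increases with $\alpha$, and equals $\alpha^{d/2}(1+O(1/\alpha))$ for large $\alpha$. With the variables \eqref{variables} we have $k_F^2/(2T)=z/u\ge z/u_0$. Hence $\alpha\to\infty$ and $2\tilde\mu=k_F^2(1+O(1/z))$. Replacing $k_F$ by $\sqrt{2\tilde\mu}$ thus multiplies $z$ and $u$ by factors $1+O(1/z)$. Differentiating \eqref{Phi} gives $|u\Phi_d'(u)|\le2/d!$, so $z^{d+1}\Phi_d(u)$ changes by $O(z^d)$. Since $u_0$ is arbitrary, it is enough to prove \eqref{main} in the new variables.

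The case $u=0$ follows from the uniformity in $u>0$. As $T\to0$ at fixed $k_F$ and $R$, the Fermi factor converges in $L^1(\mathbb R^d)$. Therefore $\Pi_RK\Pi_R$ converges in trace norm and $P(R,T)\to P(R,0)$, while $\Phi_d(u)\to\kappa_d$.

\section{From the Fredholm determinant to a minimization problem}\label{sec:product}

Here we prove Proposition~\ref{prop:product}. Let $\mathcal H\subset L^2(\mathbb R^d)$ be the space of Fourier transforms
\begin{equation}\label{FT}
g({\bf k})=(2\pi)^{-d/2}\int_{|{\bf x}|\le z}e^{-i{\bf k}\cdot{\bf x}}f({\bf x})\,d^d{\bf x},\qquad f\in L^2 .
\end{equation}
On $\mathcal H$, the trace class operator $\Pi_RK\Pi_R$ has the quadratic form $\int|g|^2\sigma$. Let $\mathcal H_n$ be the closed subspace of those $g$ whose Taylor series at $0$ has no term of degree less than $n$. Let $K_n$ be the compression of the operator to $\mathcal H_n$, and put $D_n=\Det(I-K_n)$. Then $D_0=P(R,T)$. The operator $I-K_n$ has the quadratic form $\int|g|^2w$, and it is invertible because $w\ge w(0)>0$.

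\subsection{The ratio $D_n/D_{n+1}$}

For $g\in\mathcal H_n$, let $Q_g$ be the homogeneous part of degree $n$ of its Taylor series. We claim that for every homogeneous polynomial $Q$ of degree $n$, and for $W=w$ or $W=1$,
\begin{equation}\label{radial}
\inf\Big\{\int_{\mathbb R^d}|g|^2W\;:\;g\in\mathcal H_n,\ Q_g=Q\Big\}=M_p[W]\int_{S^{d-1}}|Q(\omega)|^2\,d\omega,\qquad 2p=2n+d-1 .
\end{equation}
For $d=1$, $d\omega$ is the counting measure on $\{\pm1\}$. Note that $M_p[W]$ is positive by \eqref{lower} and \eqref{sandwich}. It is finite, as one sees by taking $F(k)=(\sin\epsilon k/\epsilon k)^j$ with $j$ large and $\epsilon=z/j$.

To prove ``$\le$'', take a function $F$ for which the integral in \eqref{M} is finite, and set $g({\bf k})=Q({\bf k})F(\sqrt{{\bf k}\cdot{\bf k}})$. This function is entire because $F$ is even, and it has type at most $z$. In polar coordinates,
\[
\int_{\mathbb R^d}|g|^2W=\int_{S^{d-1}}|Q|^2d\omega\;\int_0^\infty|F|^2k^{2p}W\,dk<\infty .
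\]
As $W$ is bounded below, $g\in L^2$. By Paley--Wiener $g\in\mathcal H_n$, and $Q_g=Q$.

To prove ``$\ge$'', restrict $g$ to the lines through the origin and write $g(k\omega)=k^nF_\omega(k)$. Each $F_\omega$ is entire, of type at most $z$, with $F_\omega(0)=Q(\omega)$. Moreover
\[
\int_{\mathbb R^d}|g|^2W=\int_{S^{d-1}}d\omega\;\frac12\int_{\mathbb R}|F_\omega(k)|^2\,|k|^{2p}\,W(|k|)\,dk .
\]
Even and odd functions are orthogonal in the inner integral, so replacing $F_\omega$ by its even part can only decrease it. The integrand in $\omega$ is therefore at least $M_p[W]\,|Q(\omega)|^2$. This proves \eqref{radial}.

The map $g\mapsto Q_g$ has kernel $\mathcal H_{n+1}$, and we have just seen that it is onto. Hence $\mathcal H_n=E_n\oplus\mathcal H_{n+1}$, where the orthogonal complement $E_n$ has dimension $\binom{n+d-1}{d-1}$. Write $I-K_n$ in blocks $A_{ij}$ for this decomposition, so that $A_{22}=I-K_{n+1}$. The Schur complement $S=A_{11}-A_{12}A_{22}^{-1}A_{21}$ satisfies
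\[
D_n=D_{n+1}\det S,\qquad \langle g,Sg\rangle=\inf_{g'\in\mathcal H_{n+1}}\int|g+g'|^2\,w\quad(g\in E_n).
\]
The same infimum with $1$ in place of $w$ equals $\|g\|^2$. By \eqref{radial}, the ratio of the two infima is $m_n$ for every nonzero $g\in E_n$. Thus $S=m_nI$ and $D_n=m_n^{\dim E_n}D_{n+1}$. Iterating gives \eqref{product}.

\subsection{The remainder $D_n$ at large $n$}

Let $g\in\mathcal H_n$ have norm $1$. The function $f$ in \eqref{FT} is then orthogonal to all polynomials of degree less than $n$, so the exponential may be replaced by its Taylor remainder. By Cauchy--Schwarz,
\[
|g({\bf k})|^2\le Cz^d\,\frac{(zk)^{2n}}{(n!)^2},\qquad k=|{\bf k}| .
\]
For an orthonormal basis $(g_j)$ of $\mathcal H_n$, the sum $\sum_j|g_j({\bf k})|^2$ is the supremum of $|g({\bf k})|^2$ over unit vectors, and so obeys the same bound. Put $\alpha_0=z/u_0\le\alpha$. We have
\[
\sigma(k)\le e^{-\alpha(k^2-1)_+}\le e^{\alpha_0(1-k^2)},\qquad \frac{k^{2n}}{n!}\le\Big(\frac2{\alpha_0}\Big)^ne^{\alpha_0k^2/2}.
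\]
Using $\alpha_0\le z$ and $n!\ge(n/e)^n$, we get
\[
\Tr K_n=\int\sigma\sum_j|g_j|^2\le Cz^de^{\alpha_0}\frac{(2u_0z)^n}{n!}\int e^{-\alpha_0k^2/2}\,d^d{\bf k}\le Cz^de^{z}\Big(\frac{2eu_0z}n\Big)^n .
\]
For $n\ge15u_0z$ this is at most $Cz^de^{z-n}$, because $2e^2<15$. Finally $0\le K_n\le I$ implies $1-\Tr K_n\le D_n\le1$. This completes the proof of Proposition~\ref{prop:product}. \qed

\section{Estimates for the minimization problem}\label{sec:bounds}

Here we prove Proposition~\ref{prop:bounds}. We abbreviate $L=L_\gamma$ and write
\[
k^{2p}\,W_\gamma(k)=e^{-2q(k)},\qquad q(k)=\frac{\pi\gamma}4(1-k^2)_+-p\log k .
\]
The methods come from weighted polynomial approximation. The lower bound follows Szeg\H o's use of Jensen's inequality \cite{GS}, with $L$ in the role of the Mhaskar--Saff functional \cite{ST}. In the upper bound, the distribution of zeros is a superposition over a family of nested supports, as in \cite{BR}. Up to the shift $z\to z-3$, it is the optimal Coulomb gas density of \cite{DLS}. Placing zeros at the integer values of a counting function is a standard construction \cite{Koosis}. The proofs below use no result from these works.

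\subsection{Lower bound}

Take a function $F$ for which the integral in \eqref{M} is finite. It lies in $L^2(\mathbb R)$, so it is bounded on $\mathbb R$. Since $F$ is even, $G(t)=F(\sqrt{t^2+b^2})$ is entire. It has type at most $z$, is bounded on $\mathbb R$, and satisfies $G(ib)=1$. Put $t=b\tan\theta$ and $k=b/\cos\theta$, and let $\langle\cdot\rangle$ be the uniform average over $0<\theta<\pi/2$. Then \eqref{PJ} says that
\[
\langle\log|F(k)|\rangle\ge-zb .
\]
We have $dk/d\theta=b\sin\theta/\cos^2\theta$ and $\langle\log\sin\theta\rangle=\langle\log\cos\theta\rangle=-\log2$. Hence
\[
\langle\log k\rangle=\Big\langle\log\frac{dk}{d\theta}\Big\rangle=\log(2b).
\]
The average $\langle(1-k^2)_+\rangle$ vanishes for $b\ge1$. For $b<1$ its derivative in $b$ is
\[
-\frac{4b}\pi\int_0^{\arccos b}\frac{d\theta}{\cos^2\theta}=-\frac4\pi\sqrt{1-b^2}.
\]
Comparing with \eqref{L}, we find $\langle q(k)\rangle=-L(b)-zb$. Jensen's inequality for the exponential now gives
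\[
\int_b^\infty|F|^2e^{-2q}\,dk=\frac\pi2\Big\langle|F|^2e^{-2q}\,\frac{dk}{d\theta}\Big\rangle\ge\frac\pi2\,e^{-2zb}\,e^{2L(b)+2zb}\,2b=\pi b\,e^{2L(b)},
\]
which proves \eqref{lower}.

\subsection{Upper bound}

Let $p>0$ and $X(b)=z-3$. Consider on $(0,\infty)$ the positive measure
\[
d\nu(s)=-X'(s)\,ds=\Big(\frac p{s^2}+\frac{\gamma s}{\sqrt{1-s^2}}\,{\bf 1}_{s<1}\Big)ds .
\]
Its mass on $(b,\infty)$ is $z-3$. For $k>0$ define
\[
U(k)=\int_b^\infty\Big(\sqrt{(s^2-k^2)_+}-s\Big)\,d\nu(s).
\]
We first compare $U$ with $q$, and then construct an entire function which is not much larger than $e^U$.

\medskip\noindent{\bf Comparison with the weight.}
As $A\to\infty$,
\begin{align*}
\int_0^A\sqrt{(s^2-k^2)_+}\,d\nu(s)&=\frac{\pi\gamma}4(1-k^2)_++p\Big(\operatorname{arcosh}\frac Ak-\sqrt{1-\frac{k^2}{A^2}}\Big)=q(k)+p\log(2A)-p+o(1),\\
\int_b^As\,d\nu(s)&=b(z-3)-p+\int_b^AX(s)\,ds=-L(b)-3b+p\log(2A)-p .
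\end{align*}
In the first line, the substitution $y=\sqrt{1-s^2}$ turns the coefficient of $\gamma$ into the area of a quarter disc. The second line is an integration by parts. Restricting the first integral to $s>b$ can only decrease it, so subtraction gives
\begin{equation}\label{Uq}
U(k)\le q(k)+L(b)+3b\qquad\text{for all }k>0 .
\end{equation}

\medskip\noindent{\bf The trial function.}
Define
\[
N(t)=\frac1\pi\int_b^\infty\sqrt{(t^2-s^2)_+}\,d\nu(s).
\]
This function vanishes on $[0,b]$, increases strictly to infinity on $[b,\infty)$, and satisfies
\begin{equation}\label{Holder}
|N(t)-N(k)|\le\frac{z-3}\pi\,|t^2-k^2|^{1/2}\qquad(t,k\ge0).
\end{equation}
Let $t(y)\ge b$, for $y\ge0$, be its inverse, and set
\[
F_0(k)=\prod_{j\ge1}\Big(1-\frac{k^2}{t(j)^2}\Big).
\]
By \eqref{Holder} with $k=0$, we have $t(j)\ge\pi j/(z-3)$. Comparison with Euler's product for $\sinh$ shows that $F_0$ is entire, with $|F_0(k)|\le e^{(z-3)|k|}$ on $\mathbb C$.

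Fix $k>0$ and let $h(y)=\log|1-k^2/t(y)^2|$, so that $\log|F_0(k)|=\sum_{j\ge1}h(j)$. The corresponding integral is exactly $U(k)$. To see this, note that $dN$ is the image of the measure $\pi^{-1}dr\,d\nu(s)$ on $\{r>0,\ s>b\}$ under the map $t=\sqrt{r^2+s^2}$. Therefore
\[
\int_0^\infty h(y)\,dy=\int_b^\infty d\nu(s)\,\frac1\pi\int_0^\infty\log\Big|\frac{r^2+s^2-k^2}{r^2+s^2}\Big|\,dr=U(k).
\]
Here we used $\int_0^\infty\log|1+a/r^2|\,dr=\pi\sqrt{a_+}$, valid for all real $a$, with $a=s^2-k^2$ and with $a=s^2$. The iterated integration is legitimate because $h$ is bounded above and negative for large $y$, so that its positive part is integrable.

We now compare the sum with the integral. Put $y_0=N(k)$ and $J=\lfloor y_0\rfloor$. The function $h$ decreases on $(0,y_0)$ and increases on $(y_0,\infty)$. Hence $h(j)\le\int_{j-1}^jh$ for $1\le j\le J$, and $h(j)\le\int_j^{j+1}h$ for $j>J$. Summing over $j$,
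\[
\log|F_0(k)|\le U(k)-\int_J^{J+1}h(y)\,dy .
\]
On this last interval $|y-y_0|\le1$, and \eqref{Holder} gives
\[
e^{-h(y)}\le1+\frac{k^2}{|t(y)^2-k^2|}\le\frac{1+z^2k^2}{(y-y_0)^2}\;.
\]
Since $-\int_{-1}^1\log(y^2)\,dy=4$, we conclude that
\begin{equation}\label{F0}
|F_0(k)|\le e^4\,(1+z^2k^2)\,e^{U(k)} .
\end{equation}

Finally take $F(k)=F_0(k)\,(\sin k/k)^3$. It is even and entire, has type at most $z$, and satisfies $F(0)=1$. By \eqref{Uq} and \eqref{F0},
\[
M_p[W_\gamma]\le\int_0^\infty|F|^2e^{-2q}\,dk\le e^{8+6b+2L(b)}\int_0^\infty(1+z^2k^2)^2\Big(\frac{\sin k}k\Big)^6dk\le Cz^4e^{6b}e^{2L(b)} .
\]
This is \eqref{upper}. The proof of Proposition~\ref{prop:bounds}, and with it that of the Theorem, is complete. \qed

\section{Comparison with the Coulomb gas result of Ref.~\cite{DLS}}\label{sec:comparison}

For $d=1$ the agreement was seen in the End Matter. Let $d\ge2$ and $u>0$, and put $\phi(\lambda)=\int_\lambda^1\psi$. An integration by parts in \eqref{sum} gives
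\begin{equation}\label{Phiphi}
\Phi_d(u)=\frac2{\Gamma(d-1)}\int_0^1\lambda^{d-2}\phi(\lambda)\,d\lambda .
\end{equation}
For $0<\lambda<1$, let $b$ be the root of \eqref{edge}. Integrating the first identity of \eqref{min} in $\lambda$, and splitting the $s$ integral at $b$, we get
\begin{align*}
\phi(\lambda)&=\int_\lambda^b\frac{(s-\lambda)^2}{2s}\,ds+c\int_b^1(s-\lambda)\sqrt{1-s^2}\,ds-\frac{c^2}2\int_b^1s(1-s^2)\,ds\\
&=\frac{b^2}4-\lambda b+\frac{3\lambda^2}4+\frac{\lambda^2}2\log\frac b\lambda+\frac c3(1-b^2)^{3/2}-\frac{c\lambda}2\Big(\arccos b-b\sqrt{1-b^2}\Big)-\frac{c^2}8(1-b^2)^2 .
\end{align*}
Eliminating $c$ by \eqref{edge} leads to
\begin{equation}\label{phi}
\phi(\lambda)=\frac{b^2+5}{24}-\frac{(5b^2+1)\lambda}{12b}+\frac{(3b^2-1)\lambda^2}{8b^2}+\frac{\lambda^2}2\log\frac b\lambda-\frac{\lambda(b-\lambda)\arccos b}{2b\sqrt{1-b^2}}\;.
\end{equation}
With $\tilde a=b^2$, our Eqs.~\eqref{edge}, \eqref{phi} and \eqref{Phiphi} are Eqs.~(28), (30) and (32) of \cite{DLS}. The two scaling functions therefore coincide in every dimension.

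\end{document}
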